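# Estimating the spectrum of a hidden volatility diffusion at a fixed sampling interval

Claude

*Autonomous unpublished manuscript*

We observe $n$ returns, at a fixed sampling interval, from a stochastic volatility model whose variance is an ergodic diffusion with unknown drift and diffusion functions. The aim is to estimate the eigenvalues $\lambda_j$ of the hidden generator, and in particular the spectral gap, which measures the persistence of volatility. We construct a single estimator whose error is $n^{-1/2+o(1)}$ whenever the spectrum is discrete. For tails of GARCH type, where an essential spectrum starts at some $\tau<\infty$, its error is $n^{-\kappa_j+o(1)}$ with $\kappa_j=\min\{1/2,(1-\lambda_j/\tau)^{1/2}\}$. These exponents are locally minimax at every such model, and they remain so if the volatility itself is recorded in continuous time. An example shows that this equality of exponents can fail for other tails.

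*Keywords:* diffusion processes; hidden Markov models; low-frequency observations; minimax rates; spectral gap; stochastic volatility

## 1. Introduction

A main use of stochastic volatility (SV) models is to describe how long a shock to volatility lasts. In the basic continuous-time model, the log price $Y$ and the variance $V$ satisfy

$$\mathrm dY_t=V_t^{1/2}\,\mathrm dB_t,\quad Y_0=0,\qquad \mathrm dV_t=b(V_t)\,\mathrm dt+a(V_t)\,\mathrm dW_t, \tag{1}$$

where $B$ and $W$ are independent Brownian motions. The data are the returns $Z_i=\Delta^{-1/2}(Y_{i\Delta}-Y_{(i-1)\Delta})$, $i=1,\dots,n$, and $\Delta>0$ is fixed.

Genon-Catalot, Jeantheau and Larédo (2000) showed that $(Z_i)$ is a hidden Markov model and that the $\rho$-mixing coefficient of $V$ equals $e^{-\lambda_1t}$, where $\lambda_1$ is the spectral gap. For parametric $b$ and $a$ they obtained moment estimators with rate $n^{1/2}$. In their examples the drift is affine, and $\lambda_1$ is the speed of mean reversion. In general, the eigenvalues $\lambda_1<\lambda_2<\cdots$ are the decay rates that appear in volatility forecasts (Meddahi 2001). We ask how well they can be estimated when no parametric form is assumed.

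Earlier work suggests a heavy loss. Nonparametric inference on $V$ involves deconvolution with supersmooth noise. The resulting rates for densities of finite smoothness are logarithmic (van Es *et al.* 2003; Comte and Genon-Catalot 2006). The polynomial rates of Comte *et al.* (2010) for $b$ and $a$ require $\Delta\to0$. At fixed $\Delta$, spectral methods have been developed for directly observed diffusions (Hansen *et al.* 1998; Gobet *et al.* 2004; Nickl 2024) and for directly observed finite chains (Hsu *et al.* 2019). Parametric rates are known in semiparametric hidden Markov models with finitely many states (Gassiat and Rousseau 2016). We know of no earlier rate for the spectrum in model (1) with unknown $b$, $a$ and fixed $\Delta$.

We prove that there is no loss in the exponent. Let $\tau\le\infty$ be the bottom of the essential spectrum. Suppose that $\tau=\infty$, or that the model has the tails of a GARCH diffusion. Then each $\lambda_j<\tau$ can be estimated from the returns with error $n^{-\kappa_j+o(1)}$, where

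$$\kappa_j=\min\Big\{\frac12,\ \Big(1-\frac{\lambda_j}{\tau}\Big)^{1/2}\Big\}. \tag{2}$$

No larger exponent is attainable locally, even from a continuous record of $(Y,V)$ on $[0,n\Delta]$. The estimator uses no knowledge of $b$, $a$ or $\tau$.

The estimator is a penalized Rayleigh–Ritz value. Variational estimators built from covariance matrices are familiar in lattice field theory (Lüscher and Wolff 1990) and in molecular dynamics (Noé and Nüske 2013). They apply to returns because of reflection positivity, in the sense of Osterwalder and Schrader (1973).

The main difficulty is to approximate an eigenfunction, with polynomial accuracy, by the conditional expectation of a statistic of moderate size. We never deconvolve to that accuracy. We deconvolve to a fixed accuracy, let the diffusion smooth the error for one step, and repeat. This alternation is borrowed from the method of Lebeau and Robbiano (1995) in control theory. For heavy tails, the deconvolution has to be uniform in the volatility level, and we obtain this from an identity of Dufresne (1990).

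Section 2 gives the assumptions and the properties of $V$ that we need. Section 3 defines the estimator and proves the upper and lower bounds. Section 4 treats models from finance. Three technical proofs are in the Appendix. Our results concern exponents: whether the factor $n^{o(1)}$ can be removed is left open, as is the case of correlated $B$ and $W$.

## 2. Spectral properties of the hidden diffusion

### 2.1. Notation and assumptions

The state space of $V$ is an interval $I=(l,r)\subset(0,\infty)$. A *model* is a pair $(b,a)$ for which the following hold.

(A1) $b\in C^1(I)$, $a\in C^2(I)$ and $a>0$.

(A2) The scale density $s=\exp(-2\int b/a^2)$ is integrable at neither end of $I$, and the speed density $1/(a^2s)$ is integrable on $I$.

(A3) $V_0$ is independent of $(B,W)$, and its law $\pi$ is the normalized speed measure.

Then $V$ is stationary, ergodic and reversible. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2_\pi$, and $\mathrm E_v$ for expectation given $V_0=v$. The transition semigroup $(P_t)$ is associated with the operator $\mathcal Lu=\frac12a^2u''+bu'$ and the form

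$$\mathcal E(u)=\tfrac12\|au'\|^2 .$$

Its domain $H^1$ consists of the locally absolutely continuous $u\in L^2_\pi$ with $\mathcal E(u)<\infty$, and $C_c^1(I)$ is dense in it. Set

$$\lambda_j=\inf_{F\subset H^1,\ \dim F=j+1}\ \sup_{u\in F\setminus\{0\}}\frac{\mathcal E(u)}{\|u\|^2},\qquad \tau=\lim_{j\to\infty}\lambda_j. \tag{3}$$

Thus $\lambda_0=0$, $\lambda_1$ is the spectral gap, and $\tau$ is the bottom of the essential spectrum of $-\mathcal L$. Each $\lambda_j<\tau$ is a simple eigenvalue, with normalized eigenfunction $\phi_j$. We put $P=P_\Delta$ and $\mu_j=e^{-\lambda_j\Delta}$.

Following Hansen *et al.* (1998), let $\gamma=a'-2b/a$. We consider two cases.

(D) The spectrum is discrete, that is, $\tau=\infty$. This holds if $|\gamma|\to\infty$ at both ends of $I$.

(G) $I=(0,\infty)$ and $|\gamma|\to\infty$ at $0$. As $v\to\infty$, $b(v)/v\to-\alpha$ and $a(v)/v\to c>0$, with $\nu:=1+2\alpha/c^2>0$.

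### 2.2. Neighbourhoods of a model

Fix a model $(b,a)$, called the centre. For $0<\delta\le1$, let $\mathcal N_\delta$ be the set of models $(\tilde b,\tilde a)$ on $I$ such that

$$\Big|\log\frac{\tilde a}{a}\Big|+\Big|\log\frac{\mathrm d\tilde\pi}{\mathrm d\pi}\Big|+a\Big|\frac{\tilde b}{\tilde a^2}-\frac b{a^2}\Big|\le\delta\quad\text{on }I .$$

This condition is invariant under smooth increasing changes of variable, and it places no bound on the derivatives of $\tilde b$ or $\tilde a$. It implies $|\tilde b-b|\le C\delta(a+|b|)$. By (3), it also implies $e^{-4\delta}\lambda_j\le\tilde\lambda_j\le e^{4\delta}\lambda_j$.

We say that a statement holds *uniformly* if, for some $\delta>0$, it holds in all models of $\mathcal N_\delta$ with the same constants. We then drop the tildes. Exponents such as $\nu$ and $\kappa_j$ always refer to the centre.

We shall use the standard stability property of stochastic differential equations. If coefficients converge locally uniformly to locally Lipschitz ones whose solution does not explode, then the solutions from a fixed point converge in law on bounded time intervals.

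### 2.3. Tails of GARCH type

For $\eta\ge0$, set

$$\|u\|_\eta=\|(1\vee v)^\eta u\|,\qquad \|u\|_{1,\eta}=\|u\|_\eta+\|au'\|_\eta .$$

The next lemma is proved in the Appendix.

**Lemma 2.1.** *Assume (G). Then $\tau=c^2\nu^2/8$, $\int v^q\,\mathrm d\pi<\infty$ for $0<q<\nu$, and the following hold.*

*(i) For every $v_0$, the map $u\mapsto u1_{(0,v_0]}$ is compact from $H^1$ to $L^2_\pi$.*

*(ii) For every $\eta\ge0$, $\|Pg\|_{1,\eta}\le C\|g\|_\eta$, uniformly.*

*(iii) Let $0<\lambda_j<\tau$ and $\eta_j=\frac\nu2(1-\lambda_j/\tau)^{1/2}$. If $\eta<\eta_j$, then $\|\phi_i\|_\eta\le C$ for $i\le j$, uniformly. At the centre,*

$$\int_v^\infty\phi_j^2\,\mathrm d\pi\ge v^{-2\eta_j-o(1)}\qquad\text{as }v\to\infty .$$

*(iv) For $q,t>0$, uniformly,*

$$\mathrm E_v|Y_t|^{2q}\le C(1\vee v)^q,\qquad \mathbf P_v\Big(\sup_{s\le t}V_s\ge z\Big)\le C(1\vee v)^qz^{-q}.$$

*(v) As $v\to\infty$ and $\delta\to0$, the law of $Y_t^2/v$ given $V_0=v$ converges, along any models of $\mathcal N_\delta$, to that of $\xi^2A_t$. Here $A_t=\int_0^t\exp(cW_s-\nu c^2s/2)\,\mathrm ds$, and $\xi$ is an independent standard Gaussian variable.*

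For $\eta=0$, part (ii) holds in every model by the spectral theorem.

## 3. Estimation of the spectrum from the returns

### 3.1. Two properties of the hidden Markov model

Given $V$, the $Z_i$ are independent with laws $\mathcal N(0,\overline V_i)$, where $\overline V_i=\Delta^{-1}\int_{(i-1)\Delta}^{i\Delta}V_s\,\mathrm ds$. For a square-integrable function $\varphi$ of the returns, define

$$K\varphi(v)=\mathrm E_v\,\varphi(Z_1,Z_2,\dots),\qquad S\varphi(z_1,z_2,\dots)=\varphi(z_2,z_3,\dots).$$

The operator $K$ is a contraction into $L^2_\pi$, and the Markov property gives

$$KS=PK. \tag{4}$$

We extend the stationary sequence $(Z_i)$ to all integers $i$.

**Proposition 3.1.** *For $k\ge0$,*

$$\mathrm E\big[\varphi(Z_0,Z_{-1},\dots)\,\psi(Z_{k+1},Z_{k+2},\dots)\big]=\langle K\varphi,P^kK\psi\rangle. \tag{5}$$

*In particular, the correlation between these two variables is at most $\mu_1^k$ in absolute value.*

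**Proof.** Given $(V_0,V_{k\Delta})$, the two variables are independent. The second has conditional mean $K\psi(V_{k\Delta})$. By reversibility, the first has conditional mean $K\varphi(V_0)$. This gives (5). The last claim holds because $P$ has norm $\mu_1$ on centred functions. □

**Proposition 3.2.** *The range of $K$ is dense in $L^2_\pi$.*

**Proof.** Let $\mathcal K$ be its closure, which contains $1$. For $x\ge0$, consider the self-adjoint contraction semigroup

$$T^x_tg(v)=\mathrm E_v\Big[\exp\Big(-x\int_0^tV_s\,\mathrm ds\Big)g(V_t)\Big].$$

Conditioning on $V$ gives $K[\cos((2x\Delta)^{1/2}z_1)\,S\varphi]=T^x_\Delta K\varphi$. Hence $T_\Delta^x$ preserves $\mathcal K$. So does $T_t^x=(T^x_\Delta)^{t/\Delta}$, which is a norm limit of polynomials in $T_\Delta^x$.

As $t\downarrow0$, $T_t^{y/t}1(v)\to e^{-yv}$ boundedly. Therefore $\mathcal K$ contains the functions $e^{-yv}$, $y\ge0$. Their span is dense by uniqueness of the Laplace transform. □

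### 3.2. The estimator

We use two kinds of indicator functions.

- A *cell* is $1\{(z_1,\dots,z_k)\in Q\}$, where $Q$ is a dyadic cube in $\mathbb R^k$.
- A *bin* is $1\{\log(\Delta(z_1+\dots+z_k)^2)\in J\}$, where $J$ is a dyadic interval. It is a function of $\log Y_{k\Delta}^2$.

By Proposition 3.2, the functions $K\chi$, with $\chi$ a cell, span a dense subspace of $L^2_\pi$.

Let $d=\lceil\log\log n\rceil$. Take the cells and bins with $k\le d$, side length between $2^{-d}$ and $1$, $Q\subset[-d,d]^k$ and $J\subset[0,d\log n]$. The *dictionary* consists of their shifts $S^t\chi$, $0\le t\le d\log n$. Its elements depend on the first $L=d+\lfloor d\log n\rfloor$ coordinates. Its size $D$ satisfies $L\le D=n^{o(1)}$.

For $\chi$ in the dictionary, put

$$\chi_i^+=\chi(Z_{i+1},\dots,Z_{i+L}),\qquad \chi_i^-=\chi(Z_i,\dots,Z_{i-L+1}),\qquad p_\chi=\mathrm E\chi_i^+=\mathrm E\chi_i^- .$$

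All averages below are taken over $L\le i<n-L$. Let $\hat p_\chi$ be the average of $\chi_i^+$. For $k=0,1$, let $\hat C_k$ be the $D\times D$ matrix whose $(\chi,\psi)$ entry is the average of $\frac12(\chi^-_i\psi^+_{i+k}+\psi_i^-\chi^+_{i+k})$. Let $\Pi$ be the diagonal matrix with entries

$$\Pi_{\chi\chi}=D^3(\hat p_\chi/n)^{1/2}+D^5/n .$$

The estimator is the generalized eigenvalue

$$\hat\mu_j=\max_{F\subset\mathbb R^D,\ \dim F=j+1}\ \min_{\theta\in F\setminus\{0\}}\frac{\theta^{\mathsf T}(\hat C_1-\Pi)\theta}{\theta^{\mathsf T}(\hat C_0+2\Pi)\theta},\qquad \hat\lambda_j=-\frac{\log\hat\mu_j}\Delta. \tag{6}$$

We set $\hat\lambda_j=0$ if $\hat C_0+2\Pi$ is not positive definite or if $\hat\mu_j\le0$. The powers of $D$ are chosen to keep the proof short and are not tuned for finite samples.

**Lemma 3.1.** *Let $j\ge1$ and $\lambda_j<\tau$. There are events, whose probability tends to one uniformly, on which the following holds. Suppose that $\Phi_i=\sum_\chi\theta_{i\chi}\chi$, $0\le i\le j$, satisfy*

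$$\|K\Phi_i-\phi_i\|^2+D^5\sum_\chi\theta_{i\chi}^2\big((p_\chi/n)^{1/2}+1/n\big)\le e_n\le\frac1{4(j+1)}. \tag{7}$$

*Then $\mu_j-44(j+1)e_n\le\hat\mu_j\le\mu_j$.*

**Proof.** By (5), the entries of $C_k=\mathrm E\hat C_k$ are $\langle K\chi,P^kK\psi\rangle$. Each averaged variable has variance at most $p_\chi\wedge p_\psi$ and involves at most $2L+1$ consecutive returns. By Proposition 3.1, its average has variance at most $CL(p_\chi\wedge p_\psi)/n$. Chebyshev's inequality shows that, outside an event of probability at most $CL/D^2$,

$$|\hat C_k-C_k|_{\chi\psi}\le D^2(p_\chi p_\psi)^{1/4}n^{-1/2},\qquad |\hat p_\chi-p_\chi|\le D^2(p_\chi/n)^{1/2}$$

for all $\chi,\psi,k$. The second inequality gives $|\hat p_\chi^{1/2}-p_\chi^{1/2}|\le D^2n^{-1/2}$. By the first and the Cauchy–Schwarz inequality,

$$|\theta^{\mathsf T}(\hat C_k-C_k)\theta|\le D^3\sum_\chi\theta_\chi^2(p_\chi/n)^{1/2}\le\theta^{\mathsf T}\Pi\theta .$$

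Thus, in the order of quadratic forms,

$$C_1-2\Pi\le\hat C_1-\Pi\le C_1,\qquad C_0+\Pi\le\hat C_0+2\Pi\le C_0+3\Pi. \tag{8}$$

Write $u=\sum_\chi\theta_\chi K\chi$. Every $F$ of dimension $j+1$ contains a $\theta\ne0$ for which $u$ is orthogonal to $\phi_0,\dots,\phi_{j-1}$. Then $\langle u,Pu\rangle\le\mu_j\|u\|^2$, and (8) gives $\hat\mu_j\le\mu_j$.

Now take $\theta=\sum_{i\le j}t_i\theta_i$ with $\sum t_i^2=1$. By (7),

$$\Big\|u-\sum t_i\phi_i\Big\|^2\le(j+1)e_n,\qquad \theta^{\mathsf T}\Pi\theta\le2(j+1)e_n .$$

In particular $\|u\|\ge1/2$, so the $\theta_i$ are linearly independent. The operator $P-\mu_j$ is non-negative on the span of $\phi_0,\dots,\phi_j$ and is at least $-1$ on its orthogonal complement. Hence $\langle u,(P-\mu_j)u\rangle\ge-(j+1)e_n$. By (8), the numerator in (6) minus $\mu_j$ times the denominator is at least $-11(j+1)e_n$. The denominator is at least $1/4$, and the result follows. □

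### 3.3. Rates of convergence

The following lemma, proved in the Appendix, inverts $K$ to a fixed relative accuracy. For given $k$ and $h$, let $\psi_m$ denote the bin $1\{mh\le\log Y_{k\Delta}^2<(m+1)h\}$.

**Lemma 3.2.** *Under (G), fix $0<\eta<\nu/2$ and $\vartheta>\nu/2-\eta$. For every $\varepsilon>0$ there are $k$, a dyadic $h\le1$, finitely many cells $\chi_i$, and a linear map*

$$Gu=\sum_ic_i'(u)\chi_i+\sum_{m\ge0}c_m(u)\psi_m,\qquad |c_i'(u)|\le C\|u\|_{1,0},\quad |c_m(u)|\le Ce^{\vartheta mh}\|u\|_\eta,$$

*such that, uniformly,*

$$\|u-KGu\|\le\varepsilon\|u\|_{1,0},\qquad \|u-KGu\|_\eta\le\varepsilon\|u\|_{1,\eta}+C\|u\|_{1,0}. \tag{9}$$

*Under (D), the same holds with $\eta=0$ and no bins.*

The constant $C$ depends on $\varepsilon$. The proof below needs no bound on this dependence.

**Theorem 3.1.** *Assume (D) or (G), and let $j\ge1$ and $\lambda_j<\tau$. For every $\Delta>0$ and every $\kappa<\kappa_j$ there is $\delta>0$ such that*

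$$\sup_{(\tilde b,\tilde a)\in\mathcal N_\delta}\tilde{\mathbf P}\big(|\hat\lambda_j-\tilde\lambda_j|>n^{-\kappa}\big)\to0\qquad\text{as }n\to\infty .$$

**Proof.** Fix $\kappa'$ with $\kappa\vee0<\kappa'<\kappa_j$. Under (G) we have $\kappa'<2\eta_j/\nu$. We can therefore choose $q<\nu$ and $0<\eta<\eta_j$ such that

$$\vartheta:=q(1-\kappa')/2>\nu/2-\eta .$$

Under (D), take $\eta=0$ and ignore the bins in what follows.

*Step 1: iteration.* Let $0<\varepsilon<1$. By Lemma 2.1(ii) and Lemma 3.2, we can choose $G$ so that $R=P-KGP$ satisfies, uniformly,

$$\|Rg\|\le e^{-1/\varepsilon}\|g\|,\qquad \|Rg\|_\eta\le\tfrac12\|g\|_\eta+C\|g\| .$$

By Lemma 2.1(ii) and (iii), it follows that

$$\sup_{t\ge0}\|PR^t\phi_i\|_{1,\eta}\le C,\qquad i\le j. \tag{10}$$

Put $N=\lceil\varepsilon\log n\rceil$. Apply the identity $P^N-R^N=\sum_{t<N}P^{N-1-t}(P-R)R^t$ to $\phi_i$, and use (4). This gives

$$\phi_i=K\Phi_i^*+\mu_i^{-N}R^N\phi_i,\qquad \Phi_i^*=\mu_i^{-N}\sum_{t=0}^{N-1}S^{N-1-t}\,GPR^t\phi_i. \tag{11}$$

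We have $\|R^N\phi_i\|\le1/n$. Moreover, $\mu_i^{-N}\le M_n:=Cn^{C_0\varepsilon}$, where $C_0$ depends only on $\lambda_j\Delta$.

*Step 2: truncation.* Set $w_m=e^{-qmh}$. By Lemma 2.1(iv) and Markov's inequality, $\mathrm E\psi_m\le Cw_m$. By (10), the squared coefficient in $\Phi_i^*$ of a shifted cell is at most $CM_n^2$. That of a shift of $\psi_m$ is at most $CM_n^2w_m^{\kappa'-1}$.

Let $\Phi_i$ be obtained from $\Phi_i^*$ by deleting the bins with $w_m<1/n$. For large $n$, all remaining terms belong to the dictionary. The bins at a given lag have disjoint supports, so

$$\mathrm E(\Phi_i^*-\Phi_i)^2\le CN^2M_n^2\sum_{w_m<1/n}w_m^{\kappa'}\le CN^2M_n^2n^{-\kappa'} .$$

This also shows that the series in (11) converges in $L^2$. Since $K$ is a contraction, $\|K\Phi_i-\phi_i\|^2\le CN^2M_n^2n^{-\kappa'}$.

*Step 3: the penalty.* Recall that $\kappa'<1/2$. For a retained bin,

$$w_m^{\kappa'-1}\big((w_m/n)^{1/2}+1/n\big)\le2w_m^{\kappa'-1/2}n^{-1/2}\le2n^{-\kappa'} .$$

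For a cell, $(p_\chi/n)^{1/2}+1/n\le2n^{-\kappa'}$. So the left-hand side of (7) is at most

$$e_n=C(N^2+D^6)M_n^2n^{-\kappa'}=n^{-\kappa'+2C_0\varepsilon+o(1)} .$$

Choose $\varepsilon$ with $2C_0\varepsilon<\kappa'-(\kappa\vee0)$ and apply Lemma 3.1. □

**Remark.** At a fixed model satisfying (D), the argument uses only (4), (5), the compactness of $P$ and Proposition 3.2. It therefore extends to multifactor models $V_t=f(X_t)$, where $X$ is an ergodic reversible Markov process with compact transition operators. There, (6) estimates the eigenvalues on the closure of the range of $K$ with error $n^{-1/2+o(1)}$.

### 3.4. Optimality

Call $\kappa$ *attainable* for $\lambda_j$ from a given set of observations if the conclusion of Theorem 3.1 holds for some $\delta>0$ and some estimators based on them.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, no $\kappa>\kappa_j$ is attainable for $\lambda_j$, even from $(Y_t,V_t)_{0\le t\le n\Delta}$.*

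**Proof.** Fix $\delta$. It suffices to find, for large $n$, a model in $\mathcal N_\delta$ with $|\tilde\lambda_j-\lambda_j|>2n^{-\kappa}$ whose record is within total variation distance $1/2$ of that of the centre. The two error probabilities of any estimator then add up to at least $1/2$.

*Case $\kappa>1/2$.* Let $g=\chi\phi_j\phi_j'$, where $0\le\chi\in C_c^\infty(I)$ is chosen so that $g\not\equiv0$. Replace $b$ by $b+tg$. The stationary law becomes proportional to $e^{tH}\pi$, where $H'=2g/a^2$ and $H$ is bounded. This model lies in $\mathcal N_\delta$ for small $t$.

Both forms in (3) are analytic in $t$, and $\lambda_j$ is simple and isolated. So $\lambda_j$ is analytic in $t$ near $0$ (Kato 1976, Chapter VII), with derivative

$$\int H\big(\tfrac12a^2\phi_j'^2-\lambda_j\phi_j^2\big)\,\mathrm d\pi=-\int g\,\phi_j\phi_j'\,\mathrm d\pi<0 .$$

The equality follows by testing the eigenvalue equation against $H\phi_j$. By Girsanov's theorem, the Kullback–Leibler divergence between the two records is at most $Ct^2(1+n)$. Take $t=t_0n^{-1/2}$ with $t_0$ small.

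*Case (G), with $\kappa>2\eta_j/\nu$.* Choose $\beta>1/\nu$ with $2\eta_j\beta<\kappa$, and put $v_n=n^\beta$. Let $g_n$ be smooth with values in $[0,1]$, equal to $0$ on $(0,v_n]$ and to $1$ on $[2v_n,\infty)$. For a small fixed $t>0$, slow the diffusion down by setting

$$\tilde b=\frac b{1+tg_n},\qquad \tilde a^2=\frac{a^2}{1+tg_n}. \tag{12}$$

This model is in $\mathcal N_\delta$, and its Rayleigh quotient is $\mathcal E(u)/\int u^2(1+tg_n)\,\mathrm d\pi$.

Put $J_n=\int g_n\phi_j^2\,\mathrm d\pi$. Let $u=z\phi_j+w$, with $w$ in the span of $\phi_0,\dots,\phi_{j-1}$. Then $\int g_nu^2\,\mathrm d\pi\ge z^2J_n/2-\|w\|^2$, so (3) gives

$$\tilde\lambda_j\le\max\Big\{\frac{\lambda_j}{1+tJ_n/2},\ \frac{\lambda_{j-1}}{1-t}\Big\}.$$

Take $t$ so small that $\lambda_{j-1}/(1-t)<\lambda_j$. By Lemma 2.1(iii),

$$\lambda_j-\tilde\lambda_j\ge v_n^{-2\eta_j-o(1)}, \tag{13}$$

which exceeds $2n^{-\kappa}$ for large $n$.

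The distance between the two initial laws tends to zero, and the two dynamics agree until $V$ reaches $v_n$. For $1/\beta<q<\nu$, Lemma 2.1(iv) and stationarity bound the probability of reaching $v_n$ before time $n\Delta$ by $Cnv_n^{-q}\to0$. □

Outside cases (D) and (G), the same estimator still has a polynomial rate.

**Proposition 3.3.** *In any model with $0<\lambda_j<\tau$, $n^\kappa(\hat\lambda_j-\lambda_j)\to0$ in probability for every $\kappa<(1-\lambda_j/\tau)/2$.*

**Proof.** Fix $\tau'\in(\lambda_j,\tau)$. The spectral subspace of $[0,\tau']$ is finite-dimensional. By density, for each $i\le j$ there is a finite combination $\varphi_i$ of cells such that the projection of $K\varphi_i$ on this subspace is $\phi_i$. Take $\Phi_i=\mu_i^{-N}S^N\varphi_i$ with $N=\lceil\log n/(4\tau'\Delta)\rceil$. The left-hand side of (7) is at most

$$Ce^{2\lambda_j\Delta N}\big(e^{-2\tau'\Delta N}+D^5n^{-1/2}\big)=n^{-(1-\lambda_j/\tau')/2+o(1)} .$$

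Apply Lemma 3.1 with $\tau'$ close to $\tau$. □

The equality of the two optimal exponents does, however, require a condition on the tails. The following is proved in the Appendix.

**Proposition 3.4.** *There is a model with $I=(1,2)$ and $\lambda_1<\tau<\infty$ at which every $\kappa<1/2$ is attainable for $\lambda_1$ from the continuous record, while $\kappa=0.43$ is not attainable from the returns.*

## 4. Application to models in finance

### 4.1. Nonlinear mean reversion

Suppose that $\mathrm EV_0^2<\infty$, and let $u=\Delta^{-1}\int_0^\Delta P_t(v-\mathrm EV_0)\,\mathrm dt$. By (5),

$$\operatorname{cov}(Z_0^2,Z_{k+1}^2)=\langle u,P^ku\rangle .$$

The ratio of the second autocovariance of squared returns to the first is therefore at most $\mu_1$. Equality forces $v-\mathrm EV_0$ to be an eigenfunction, and hence forces an affine drift. With any other drift, this moment ratio strictly understates the persistence of volatility. The estimator (6) has no such asymptotic bias.

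### 4.2. Two families of examples

First take the diffusion coefficient $a(v)=cv^{1/2}$ of Heston (1993). Let $b$ be any $C^1$ drift with a limit $b(0+)>c^2/2$ and with $b(v)/v^{1/2}\to-\infty$ as $v\to\infty$. Then (A2) holds, and

$$\gamma(v)=\frac{c^2/2-2b(v)}{cv^{1/2}}$$

tends to infinity in absolute value at both ends. So (D) holds, and every eigenvalue $\lambda_j$, $j\ge1$, has optimal exponent $1/2$. The same is true when $\log V$ is an ergodic Ornstein–Uhlenbeck process. It is also true for $b(v)=\alpha(\beta-v)$ and $a(v)=cv^p$, with $\alpha,\beta>0$ and $1/2<p<1$.

Next consider the GARCH diffusion of Nelson (1990),

$$\mathrm dV_t=\alpha(\beta-V_t)\,\mathrm dt+cV_t\,\mathrm dW_t,\qquad\alpha,\beta>0 .$$

It satisfies (G), and $\pi$ is an inverse gamma law with tail index $\nu$. For $j<\nu/2$, $\phi_j$ is a polynomial of degree $j$ and $\lambda_j=c^2j(\nu-j)/2$ (Wong 1964). Formula (2) becomes

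$$\kappa_j=\min\Big\{\frac12,\ 1-\frac{2j}\nu\Big\}.$$

Thus, around this model, the optimal nonparametric exponent for the spectral gap is $1/2$ when $\nu\ge4$, and $1-2/\nu$ when $2<\nu<4$.

## Appendix

Under (G) we often use the coordinate $x=\log v$. The process $\log V$ has a diffusion coefficient tending to $c$ and a drift tending to $-\nu c^2/2$ as $x\to\infty$. The formula for the speed density shows that its stationary density $\varpi$ satisfies $\varpi(x+z)/\varpi(x)\to e^{-\nu z}$, locally uniformly in $z$. It also shows that, for every $\varepsilon>0$,

$$C^{-1}e^{-\nu z-\varepsilon|z|}\le\frac{\varpi(x+z)}{\varpi(x)}\le Ce^{-\nu z+\varepsilon|z|},\qquad x\ge0,\ x+z\ge0. \tag{14}$$

In particular, $\pi$ has moments of all positive orders below $\nu$.

### Proof of Lemma 2.1

*Part (i).* In the coordinate $\int\mathrm dv/a$, the stationary density has logarithmic derivative $-\gamma$. Since $\gamma$ has constant sign near $0$, integration by parts gives

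$$\int|\gamma|u^2\,\mathrm d\pi\le2\|u\|\,\|au'\|$$

for $u\in C_c^1$ supported near $0$. Using a fixed cut-off and density, we get $\int_0^{v_1}|\gamma|u^2\,\mathrm d\pi\le C\|u\|_{1,0}^2$ on $H^1$, for some $v_1>0$. As $|\gamma|\to\infty$, Rellich's theorem gives (i). The same argument at both ends proves the sufficient condition stated in (D).

*The value of $\tau$.* For real $p$,

$$v^{-p}\mathcal Lv^p\to-\tfrac12c^2p(\nu-p)\qquad\text{as }v\to\infty. \tag{15}$$

Let $\tau'<c^2\nu^2/8$. Then $\mathcal Lv^{\nu/2}\le-\tau'v^{\nu/2}$ for large $v$. This positive supersolution yields, for large $v_0$, the Hardy inequality

$$\mathcal E(u)\ge\tau'\|u\|^2\qquad\text{for all }u\in H^1\text{ vanishing on }(0,v_0]. \tag{16}$$

Conversely, let $\chi\in C_c^1(\mathbb R)$. As $x\to\infty$, the Rayleigh quotient of $v^{\nu/2}\chi(\log v-x)$ tends to

$$\frac{c^2\nu^2}8+\frac{c^2}2\,\frac{\int\chi'^2}{\int\chi^2},$$

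and the last term can be made arbitrarily small. By the formula of Persson (1960), $\tau$ is the limit, along an exhaustion by compact sets, of the infimum of the Rayleigh quotient over functions supported outside them. The end $0$ contributes $+\infty$ by the proof of (i). Hence $\tau=c^2\nu^2/8$.

*Part (ii).* We use the perturbation method of Davies (1989). Let $w=\min(1\vee v,M)^\eta$ and $\psi=w'/w$, so that $|a\psi|\le C$ independently of $M$. The semigroup $wP_tw^{-1}$ is associated with the form

$$(f,g)\mapsto\tfrac12\int a^2(f'-\psi f)(g'+\psi g)\,\mathrm d\pi$$

on $H^1$. After adding a constant multiple of $\langle f,g\rangle$, this form is bounded and coercive, with constants independent of $M$ and of the model. The semigroup is therefore analytic, and $\|wPw^{-1}f\|_{1,0}\le C\|f\|$ (Kato 1976, Chapters VI and IX). Take $f=wg$ and let $M\to\infty$.

*Part (iii).* The upper bound follows the method of Agmon (1982). Let $w=(\min(v,M)^\eta-v_0^\eta)_+$. Testing the eigenvalue equation against $w^2\phi_i$ gives

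$$\mathcal E(w\phi_i)=\lambda_i\|w\phi_i\|^2+\tfrac12\|aw'\phi_i\|^2 .$$

Put $c'=\sup_{v\ge v_0}a(v)/v$. By (16),

$$(2(\tau'-\lambda_j))^{1/2}\|w\phi_i\|\le c'\eta\,(\|w\phi_i\|+v_0^\eta).$$

Now $c\eta_j=(2(\tau-\lambda_j))^{1/2}$. For $\eta<\eta_j$, we can thus choose $\tau'$ and $v_0$ so that this bounds $\|w\phi_i\|$ independently of $M$. On $\mathcal N_\delta$, the numbers $\tau'$, $\lambda_j$ and $c'$ change by factors of at most $e^{4\delta}$, so the bound is uniform.

For the lower bound, let $0\le p<\nu/2-\eta_j$. By (15), $(\mathcal L+\lambda_j)v^p\ge0$ for large $v$. Choose a large $v_0$ with $\phi_j(v_0)\neq0$, say $\phi_j(v_0)>0$, and set

$$u=\big(\phi_j(v_0)(v/v_0)^p-\phi_j\big)_+1_{\{v>v_0\}}\in H^1 .$$

Test the differential inequality against $u$ times a cut-off in $\log v$, and send the cut-off to infinity. This gives $\mathcal E(u)\le\lambda_j\|u\|^2$. By (16) with $\tau'>\lambda_j$, we get $u=0$. Thus $\phi_j\ge C^{-1}v^p$ for $v\ge v_0$. Use (14) and let $p\uparrow\nu/2-\eta_j$.

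*Part (iv).* Let $f$ be positive and $C^2$, constant near $0$, and equal to $v^q$ for $v\ge1$. Then $\mathcal Lf\le Cf$ uniformly, so $e^{-Ct}f(V_t)$ is a supermartingale. This gives the maximal inequality, and $\mathrm E_vV_s^q\le C(1\vee v)^q$ for $s\le t$. Since $Y_t^2$ has the law of $\xi^2\int_0^tV_s\,\mathrm ds$, Jensen's inequality gives the moment bound, first for $q\ge1$ and then for all $q>0$.

*Part (v).* The coefficients of the equation for $V_t/v$ converge, locally uniformly on $(0,\infty)$, to those of the geometric Brownian motion $\exp(cW_t-\nu c^2t/2)$. The stability property of Section 2.2 applies. □

### Proof of Lemma 3.2

Assume (G). We use the norms of the centre, which are uniformly equivalent to those of the models in $\mathcal N_\delta$. We regard $u$ as a function of $x=\log v$. It is enough to prove (9) with $C_1\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1$, where $C_1$ denotes constants that do not depend on $\varepsilon$.

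*Step 1: deconvolution at infinity.* Dufresne's (1990) identity states that $A_\infty$ has the law of $2/(c^2\Gamma_\nu)$, where $\Gamma_\nu$ is a gamma variable with shape $\nu$ and unit scale. Put $\zeta_t=\log(\xi^2A_t)$. Then

$$\Psi(s):=\mathrm Ee^{s\zeta_\infty}=\Big(\frac4{c^2}\Big)^s\,\frac{\Gamma(\frac12+s)\,\Gamma(\nu-s)}{\Gamma(\frac12)\,\Gamma(\nu)},\qquad-\tfrac12<\operatorname{Re}s<\nu .$$

The function $1/\Psi$ extends to an entire function, and it grows at most exponentially on vertical strips. Hence $e^{\varepsilon^2s^2/2}/\Psi(s)$ is the two-sided Laplace transform $\int e^{sz}\omega(z)\,\mathrm dz$ of a smooth real function $\omega$. Shifting the contour of inversion shows that $\omega$ and $\omega'$ decay faster than every exponential. If $g_\varepsilon$ is the $\mathcal N(0,\varepsilon^2)$ density, then

$$\mathrm E\,\omega(z-\zeta_\infty)=g_\varepsilon(z). \tag{17}$$

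Define

$$c_m(u)=\int_0^\infty\omega(y-mh)u(y)\,\mathrm dy,\qquad G_0u=\sum_{m\ge0}c_m(u)\psi_m .$$

The Cauchy–Schwarz inequality and (14) give

$$|c_m(u)|\le Ce^{\vartheta mh}\|u\|_\eta,\qquad |c_m(u)|\le Ce^{2\nu mh/3}\|u\|. \tag{18}$$

By Lemma 2.1(iv), the series for $KG_0u$ converges absolutely at every point. Thus

$$KG_0u(x)=\int_{-x}^\infty\omega_x(z)u(x+z)\,\mathrm dz,\qquad \omega_x(z)=\mathrm E_{e^x}\big[\omega(z-\zeta')\,1\{Y_{k\Delta}^2\ge1\}\big],$$

where $\zeta'=h\lfloor h^{-1}\log Y_{k\Delta}^2\rfloor-x$.

Let $\|f\|_*=\sup_z|f(z)|e^{3\nu z_+/4}$. In this norm, the map $t\mapsto\omega(\cdot-t)$ and its local Lipschitz constant are bounded by $Ce^{3\nu t_+/4}$. We make three choices in turn.

1. We have $\zeta_t\uparrow\zeta_\infty$ and $\Psi(3\nu/4)<\infty$. By (17) and dominated convergence, we can fix $k$ so that $\|\mathrm E\,\omega(\cdot-\zeta_{k\Delta})-g_\varepsilon\|_*\le\varepsilon/3$.
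2. By Lemma 2.1(iv), we can fix $h$ so that the rounding in $\zeta'$ changes $\omega_x$ by at most $\varepsilon/3$, for all $x\ge0$.
3. By Lemma 2.1(v), $\log Y_{k\Delta}^2-x$ converges in law to $\zeta_{k\Delta}$ as $x\to\infty$ and $\delta\to0$. In particular, $\mathbf P_{e^x}(Y^2_{k\Delta}<1)\to0$. Lemma 2.1(iv) gives uniform integrability. So we can fix $x_0\ge1$ and $\delta$ to make the remaining error at most $\varepsilon/3$ for $x\ge x_0$.

We conclude that, uniformly,

$$|\omega_x(z)-g_\varepsilon(z)|\le\varepsilon e^{-3\nu z_+/4},\qquad x\ge x_0,\ z\in\mathbb R. \tag{19}$$

*Step 2: the error above $x_0$.* Let $\eta'\in\{0,\eta\}$ and $w(x)=e^{\eta'x}\varpi(x)^{1/2}$. Fix $0<\sigma<\nu/2-\eta$. By (14), for $x\geq 0$ and $x+z\ge0$,

$$\frac{w(x)}{w(x+z)}\le\Omega(z):=C_1\max(e^{\sigma z},e^{2\nu z/3}).$$

The function $\Omega(z)e^{-3\nu z_+/4}$ is integrable. By (19) and Young's inequality, replacing $\omega_x$ by $g_\varepsilon$ changes $1_{\{x>x_0\}}KG_0u$ by at most $C_1\varepsilon\|u\|_{\eta'}$ in the norm $\|\cdot\|_{\eta'}$.

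Next,

$$u(x)-\int_{-x}^\infty g_\varepsilon(z)u(x+z)\,\mathrm dz=u(x)\int_{-\infty}^{-x}g_\varepsilon(z)\,\mathrm dz-\int_{-x}^\infty g_\varepsilon(z)\int_0^z\partial_xu(x+y)\,\mathrm dy\,\mathrm dz .$$

For $x\geq 1$, the first term on the right is at most $\varepsilon|u(x)|$ in absolute value. For the second, note that $a/v$ is bounded below on $[1,\infty)$. By Minkowski's inequality, its norm on $\{x>x_0\}$ is at most

$$C_1\|u\|_{1,\eta'}\int g_\varepsilon(z)\,|z|\,\Omega(|z|)\,\mathrm dz\le C_1\varepsilon\|u\|_{1,\eta'} .$$

Therefore, uniformly,

$$\|1_{\{x>x_0\}}(u-KG_0u)\|_{\eta'}\le C_1\varepsilon\|u\|_{1,\eta'},\qquad\eta'\in\{0,\eta\}. \tag{20}$$

*Step 3: the error below $x_0$.* Set $Tu=1_{\{x\le x_0\}}(u-KG_0u)$. By Lemma 2.1(iv), uniformly,

$$\sup_{x\le x_0}K\psi_m(x)\le Ce^{-\nu mh}. \tag{21}$$

By (18) and (21), $1_{\{x\le x_0\}}KG_0$ is a norm-convergent series of rank-one operators. Together with Lemma 2.1(i), this shows that $T:H^1\to L^2_\pi$ is compact.

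At the centre, the orthogonal projections onto increasing finite spans of the functions $K\chi$, with $\chi$ a cell, converge strongly to the identity. Composing one of them with $T$, we find $G_1u=\sum_ic_i'(u)\chi_i$, with $c_i'$ bounded on $H^1$, such that

$$\|T-KG_1\|_{H^1\to L^2_\pi}\le\varepsilon. \tag{22}$$

For a cell or a bin $\chi$, $\mathrm E(\chi\mid V)$ is a bounded continuous function of finitely many $\overline V_i$. By the stability property, $K\chi$ converges pointwise to its value at the centre as $\delta\to0$, along any models of $\mathcal N_\delta$. By (18), (21) and dominated convergence, (22) then holds uniformly, with the same $G_0$ and $G_1$ and with $2\varepsilon$ in place of $\varepsilon$.

Finally, $Tu$ vanishes above $x_0$, the functions $K\chi_i$ are bounded, and $2\eta<\nu$. Hence $\|(T-KG_1)u\|_\eta\le C\|u\|_{1,0}$. With (20), this proves (9) for $G=G_0+G_1$.

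Under (D), the embedding $H^1\to L^2_\pi$ is compact. Take it as $T$, put $G_0=0$, and apply Step 3. □

### Proof of Proposition 3.4

*The model.* Let $\mathrm dU_t=2(\chi(U_t)-U_t)\,\mathrm dt+U_t\,\mathrm dW_t$, where $\chi$ is smooth with values in $[0,1]$, equal to $1$ on $(0,M]$ and to $0$ on $[2M,\infty)$. This model satisfies (G), with $\nu=5$ and $\tau=25/8$. For large $M$ it lies in any given neighbourhood of the GARCH diffusion with $\alpha=2$ and $\beta=c=1$. So $\lambda_1\to2$ and $\eta_1\to3/2$ as $M\to\infty$. Fix $M$ so that $\kappa_1=1/2$ and $2\eta_1\times0.143<0.43$.

Above the level $\log 2M$, $X=\log U$ is a Brownian motion with drift $-5/2$. Put $V=1+F(X)$, where $F$ is the standard Gaussian distribution function. The processes $U$ and $V$ have the same spectrum, and their neighbourhoods correspond. A continuous record of $(Y,V)$ determines $U$ and $B$, and hence the returns of the SV model with variance $U$. Theorem 3.1 gives the first claim.

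*The alternative.* Let $y=(\log n)^{2/3}$ and $H=0.143\log n$. Apply (12) to $U$, with $\log v_n=y+H+1$. By (13), the gap changes by more than $2n^{-0.43}$. It remains to show that the two laws of the returns are close.

Call *descent* a time interval that runs from a passage of $X$ at $y+1$ to its next passage at $y$. In each model, the durations of successive descents are independent and identically distributed. At the centre their density is $f_1$, where

$$f_x(s)=x(2\pi s^3)^{-1/2}\exp\big(-(x-5s/2)^2/(2s)\big).$$

Let $\tilde f$ be their density under the alternative. Descents that stay below $y+H+1$ contribute equally to $f_1$ and $\tilde f$.

Decompose any other descent at its last passage from $y+H+1$ to $y+H$. In either model, such descents contribute a density of at most $f_H*m$. Here $m$ is the mean counting measure of the successive arrival times at $y+H$ from $y+H+1$ during one descent.

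Put $\ell=51/32$, so that $2\ell>\tau$ and $(25/4-2\ell)^{1/2}=7/4$. For a passage time $\sigma$ of the Brownian motion with drift, $\mathrm E(e^{\ell\sigma};\sigma<\infty)$ equals $e^{-17x/4}$ for a rise of $x$, and $e^{3x/4}$ for a fall of $x$. The change (12) multiplies durations by at most $1+t$. So for small $t$, the transform for a unit fall is at most $e$ in both models. Summing a geometric series gives

$$\int e^{\ell s}\,m(\mathrm ds)\le Ce^{-17H/4}.$$

Also $e^{\ell s}f_H(s)\le Ce^{3H/4}$. Hence $|\tilde f(s)-f_1(s)|\le Ce^{-\ell s-7H/2}$. For $s\le1$ and large $n$, the formula for $f_H$ also gives the bound $Ce^{-H^2/(4s)}$. Since $f_1(s)\ge C^{-1}s^{-3/2}e^{-\tau s-1/(2s)}$, we obtain

$$\int\frac{(\tilde f-f_1)^2}{f_1}\le Ce^{-7H}=o(1/n).$$

By the law of large numbers, at most $Cn$ descents begin before time $n\Delta$, with probability tending to one. We can therefore couple the two models so that, with probability tending to one, they start from the same point below $y$, have the same descent durations, and follow the same paths between descents.

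On this event the two paths of $V$ differ by at most $e^{-y^2/2}$ on $[0,n\Delta]$, and both exceed $1$. The conditional laws of the returns are then within total variation distance $Cne^{-y^2/2}\to0$. We conclude as in Theorem 3.2. □
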